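# Identifiability of Non-linear Beta Process Factor Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that non-linear Beta Process Factor Analysis (nBPFA) is identifiable from unlabeled i.i.d. data. The decoder may be any locally bi-Lipschitz embedding of a latent space of dimension $r\ge3$. For almost every draw from the beta process, the data distribution determines the decoder, the dictionary, the activation probabilities and the unknown distribution of every coefficient. The only ambiguities are a linear change of latent coordinates and the order and scale of the atoms. We also determine what is lost when the process is truncated to $K>r$ atoms with Gaussian coefficients. The dictionary remains exactly identifiable. The decoder does not, and its ambiguity has exact order $K^{-(r-1)}$.

## 1. Introduction

Beta Process Factor Analysis represents each observation by a few atoms from an infinite dictionary (Paisley & Carin, 2009). The manuscript *Scalable Variational Inference for Non-linear Beta Process Factor Analysis* (Anonymous) passes this sparse combination through an unknown invertible map, and fits a truncated version with a variational auto-encoder. Mittal et al. (2020) study a related model. We ask whether the factors keep their meaning under this extension. A flexible decoder might explain the same data with a different dictionary and different active factors.

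The general theory suggests that it would. With a smooth latent density, independence does not identify a non-linear model (Hyvärinen & Pajunen, 1999; Locatello et al., 2019). Positive results are of two main kinds. Some use labels or other side information (Khemakhem et al., 2020; Zhou & Klindt, 2026). The others give the decoder a special form. It may be piecewise affine (Kivva et al., 2022; Wu, 2026), conformal (Buchholz et al., 2022), or sparsely connected (Moran et al., 2022; Zheng et al., 2022). Manring & Huang (2026) consider analytic decoders with known Laplace-like sources. The work closest to ours is that of Xu et al. (2024), whose latent coordinates are randomly set to zero. They obtain identifiability for linear decoders, and for piecewise linear decoders when Gaussian samples are grouped by sparsity pattern. They also give an example in which sparsity fails to identify a non-linear decoder.

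We show that nBPFA needs neither side information nor a special form of decoder. The reason is that its dictionary is overcomplete. Sparse codes put mass on the subspaces spanned by a few atoms, and with infinitely many atoms these subspaces determine the linear structure of the latent space. To our knowledge, this is the first identifiability theorem for a non-linear model with independent sources that allows unlabeled i.i.d. data, unknown source densities and arbitrary bi-Lipschitz mixing.

Three earlier ideas enter the proof. We compare two models through the map between their latent laws, as formalized by Xi & Bloem-Reddy (2023). Matching the subspaces spanned by atoms is the basis of uniqueness in linear dictionary learning (Aharon et al., 2006; Hillar & Sommer, 2015). Projective rigidity of rich point configurations appears in the theory of order types (Goaoc et al., 2018; Goaoc & Padrol, 2025). The new difficulty is that a non-linear map could bend one subspace across pieces of many others.

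Our contributions are these: (*i*) we prove that nBPFA is identifiable, and deduce posterior consistency; (*ii*) we show that sparsity alone, without independence, identifies the dictionary and the direction of the latent vector; (*iii*) we show that continuity of the decoder would not suffice; (*iv*) we give matching upper and lower bounds on the ambiguity caused by truncation.

## 2. Background

An nBPFA model has a latent dimension $r\ge3$ and $K$ atoms $w_k\in\mathbb R^r$, where $r<K\le\infty$. It generates

$$
u=\sum_{k}z_kv_kw_k,\qquad v_k\sim\mathrm{Ber}(\pi_k),\quad z_k\sim g_k,\qquad x\sim\mathcal N(f(u),\Sigma). \tag{1}
$$

All $v_k,z_k$ are independent. The weights satisfy $0<\pi_k<1$ and $\sum_k\pi_k<\infty$. Each *slab* $g_k$ is a continuous, strictly positive density on $\mathbb R$. The covariance $\Sigma\succeq0$ is unknown and may be zero. Our results also hold for counts that are conditionally independent with $x_i\sim\mathrm{Poisson}(f_i(u))$.

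The *decoder* $f:\mathbb R^r\to\mathbb R^D$ is a homeomorphism onto its image and is locally bi-Lipschitz. This includes every $C^1$ embedding. It also includes every multi-layer perceptron with injective weight matrices and tanh, sigmoid, softplus or leaky ReLU activations.

Let $\mu$ be the law of $u$. The active set equals a given finite set $S$ with probability

$$
p_S=p_\emptyset\prod_{k\in S}o_k,\qquad o_k=\frac{\pi_k}{1-\pi_k},\qquad p_\emptyset=\prod_k(1-\pi_k)>0 .
$$

For $|S|=j<r$, we call $E_S=\mathrm{span}\{w_k:k\in S\}$ a *$j$-flat*. The $(r-1)$-flats are the *hyperplanes* of the dictionary. A *$j$-orthant* is the part of $E_S$ in which all $j$ coefficients have prescribed strict signs.

The dictionary is in *general position* if:

- **(G1)** Any $r$ atoms are linearly independent.
- **(G2)** Three distinct hyperplanes $E_{S_1},E_{S_2},E_{S_3}$ meet in dimension $r-3$, unless $|S_1\cap S_2\cap S_3|=r-2$.

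Write $\mathcal H^j$ for $j$-dimensional Hausdorff measure. A *sparse law of level $s$* is a probability measure $\mu=\mu_0+\dots+\mu_r$ with the following properties. Each $\mu_j$ is absolutely continuous with respect to $\mathcal H^j$, and for $j<r$ it is carried by the $j$-flats. The part $\mu_s$ has a continuous positive density $\rho_S$ on every $s$-flat. For each $\eta>0$, only finitely many of these densities have $\sup\rho_S>\eta$. The parts other than $\mu_s$ may vanish.

Model (1) is *regular* if its dictionary is in general position and $\mu$ is a sparse law of every level $1\le s<r$. For finite $K$, only general position needs checking.

Under the beta process with parameters $a,b>0$, the weights form a Poisson process of intensity $a\pi^{-1}(1-\pi)^{b-1}d\pi$ (Thibaux & Jordan, 2007). Its truncation to $K$ atoms has independent weights $\pi_k\sim\mathrm{Beta}(a/K,b(K-1)/K)$. In both cases we take the atoms to be i.i.d. $\mathcal N(0,I_r)$ and independent of the weights.

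**Proposition 1.** *Under the beta process with uniformly bounded slabs, the model is almost surely regular, and the union of the lines $\mathbb Rw_k$ is dense in $\mathbb R^r$.*

We refer to the last property as having *dense lines*. All proofs are in the supplement. Primes mark the parameters of a second model.

## 3. Identifiability of Non-linear BPFA

### 3.1. The Full Model

**Theorem 1 (Identifiability).** *Suppose two regular models give the same law of $x$, and the first has dense lines. Then $r'=r$, $K'=\infty$ and $\Sigma'=\Sigma$. After relabeling the atoms, there are an invertible matrix $A$ and scalars $c_k\ne0$ such that*

$$
f'(Au)=f(u)\ \text{ for all }u,\qquad w'_k=c_kAw_k,\qquad \pi'_k=\pi_k,\qquad c_kz'_k\overset{d}{=}z_k. \tag{2}
$$

Every transformation in (2) leaves the law of $x$ unchanged, so the list of ambiguities is exact. In particular, the conditional law of the active set given an observation is determined by the data distribution, up to labels.

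The proof studies $T=f'^{-1}\circ f$ in three stages. A topological argument shows that $T$ carries flats to flats without bending them. Since the lines are dense, projective geometry then gives $T(u)=\lambda(u)Au$ for a scalar function $\lambda$. Finally, independence makes $\lambda$ constant. Along the line of atom $k$, the map $T$ must transport the density $g_k(t)$. In a thin planar sector beside that line, it must transport $t\,g_k(t)$. Only a dilation is compatible with both requirements.

**Corollary 1 (Posterior Consistency).** *Take a prior on a standard Borel family of models, with measurable observation laws, that is concentrated on regular models with dense lines. Let $\psi$ be a bounded Borel function of the parameters that is invariant under relabeling and (2). For prior-almost every true model, the posterior of $\psi$ converges almost surely to the point mass at its true value.*

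This applies to the beta process with Gaussian slabs and any such prior on decoders.

### 3.2. Dependent Coefficients

The first two stages use neither independence nor more than one sparsity level.

**Theorem 2 (Sparsity Alone).** *Let $\mu,\mu'$ be sparse laws of level $s$, with $2\le s<\min(r,r')$, on overcomplete dictionaries in general position. Suppose the first dictionary has dense lines. Let $f,f'$ be decoders with the same range and $f_\#\mu=f'_\#\mu'$. Then $r'=r$ and, after relabeling,*

$$
w'_k=c_kAw_k,\qquad f'^{-1}(f(u))=\lambda(u)Au\quad(u\neq0),
$$

*with $A$ invertible, $c_k\ne0$ and $\lambda>0$.*

For example, every sample may have exactly $s$ active atoms, with dependent supports and coefficients. The factor $\lambda$ cannot be removed here, because smooth bi-Lipschitz radial maps preserve the class of sparse laws. The ranges agree automatically when both decoders are proper and both laws have full support.

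### 3.3. Continuous Decoders

Invertibility and continuity of the decoder are not enough.

**Proposition 2.** *If two models of the form (1) have the same $r$ and the same $p_\emptyset$, then some homeomorphism of $\mathbb R^r$ carries $\mu$ to $\mu'$.*

Thus, with merely continuous decoders, any dictionary could explain the data.

## 4. Truncated Non-linear BPFA

Variational algorithms work with finite $K$. In this section all slabs are standard Gaussian.

### 4.1. Exact Recovery of the Dictionary

**Theorem 3 (Finite Dictionaries).** *Suppose two regular models with standard Gaussian slabs give the same law of $x$, and their decoders have the same range. Then $r'=r$ and $K'=K$. After relabeling and sign changes, $\pi'_k=\pi_k$ and $w'_k=Aw_k$ for an invertible matrix $A$. The map $A^{-1}f'^{-1}\circ f$ preserves $\mu$, fixes each line $\mathbb Rw_k$ pointwise, and maps each orthant of dimension less than $r$ onto itself.*

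So $K=r+1$ is already enough to identify the linear relation among the atoms. The two models also assign the same support and signs to almost every noiseless sample with fewer than $r$ active atoms.

### 4.2. Rate of Ambiguity

We measure how far a second representation $T(u)$ is from a linear image of $u$ by

$$
e(T)=\inf_{B\in\mathbb R^{r\times r}}\mathbb E_\mu\,|BT(u)-u| .
$$

Fix $L>1$. The *ambiguity* $\Delta_L$ of a model is the supremum of $e(f'^{-1}\circ f)$ over all second models as in Theorem 3 for which $f'^{-1}\circ f$ is $L$-bi-Lipschitz.

**Theorem 4 (Truncation Rate).** *For every $\eta>0$ there are constants $c,C>0$, depending only on $r,a,b,L,\eta$, with the following property. For all large $K$, with probability at least $1-\eta$ under the truncated prior, and for every decoder $f$,*

$$
c\,K^{-(r-1)}\le\Delta_L\le C\,K^{-(r-1)} .
$$

The exponent has a geometric meaning. The atoms span about $K^{r-1}$ hyperplanes, which cut the latent space into cones of typical width $K^{-(r-1)}$. An equivalent model can move a point within its cone, and preservation of mass stops it from moving the point far along the cone.

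The lower bound also limits what a finite sample can reveal.

**Corollary 2 (Sample Size).** *Fix $f$ and $L>1$. For almost every draw from the beta process there are $c>0$ and decoders $f_n$ such that, for large $n$, the map $f_n^{-1}\circ f$ is $L$-bi-Lipschitz and*
$$e(f_n^{-1}\circ f)\ge c(\log n)^{-(r-1)},$$
*while the total variation distance between the laws of $n$ observations under $f$ and $f_n$ tends to zero.*

## 5. Conclusion and Future Work

The beta process is usually adopted to avoid choosing the number of factors. We have shown that it also identifies an unknown non-linearity, and that truncation leaves an ambiguity of order $K^{-(r-1)}$.

The results require injective decoders and exact zeros in the codes, and the constants depend on $r$. They do not cover the input-dependent noise variances, or the binary and multinomial outputs, that the original nBPFA framework also permits. We have not proved an upper bound matching Corollary 2. Finding an efficient estimator that attains this rate is a natural next problem.

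## References

Aharon, M., Elad, M., and Bruckstein, A. On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them. *Linear Algebra and its Applications*, 416, 2006.

Anonymous. Scalable variational inference for non-linear beta process factor analysis. Manuscript submitted to ICML.

Artin, E. *Geometric Algebra*. Interscience, 1957.

Buchholz, S., Besserve, M., and Schölkopf, B. Function classes for identifiable nonlinear independent component analysis. In *NeurIPS*, 2022.

Doob, J. L. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*. CNRS, 1949.

Goaoc, X., Hubard, A., de Joannis de Verclos, R., Sereni, J.-S., and Volec, J. Limits of order types. arXiv:1811.02236, 2018.

Goaoc, X. and Padrol, A. An asymptotic rigidity property from the realizability of chirotope extensions. arXiv:2505.14189, 2025.

Hillar, C. and Sommer, F. When can dictionary learning uniquely recover sparse data from subsamples? *IEEE Transactions on Information Theory*, 61, 2015.

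Hyvärinen, A. and Pajunen, P. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12, 1999.

Khemakhem, I., Kingma, D., Monti, R., and Hyvärinen, A. Variational autoencoders and nonlinear ICA: A unifying framework. In *AISTATS*, 2020.

Kivva, B., Rajendran, G., Ravikumar, P., and Aragam, B. Identifiability of deep generative models without auxiliary information. In *NeurIPS*, 2022.

Locatello, F., et al. Challenging common assumptions in the unsupervised learning of disentangled representations. In *ICML*, 2019.

Manring, I. and Huang, K. Kinks vs. smoothness: Identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926, 2026.

Mittal, A., Sajda, P., and Paisley, J. Deep Bayesian nonparametric factor analysis. arXiv:2011.04770, 2020.

Moran, G., Sridhar, D., Wang, Y., and Blei, D. Identifiable deep generative models via sparse decoding. *TMLR*, 2022.

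Oxtoby, J. and Ulam, S. Measure-preserving homeomorphisms and metrical transitivity. *Annals of Mathematics*, 42, 1941.

Paisley, J. and Carin, L. Nonparametric factor analysis with beta process priors. In *ICML*, 2009.

Thibaux, R. and Jordan, M. Hierarchical beta processes and the Indian buffet process. In *AISTATS*, 2007.

Wu, P. Beyond ICA: Identifiability by symmetry breaking. arXiv:2607.23182, 2026.

Xi, Q. and Bloem-Reddy, B. Indeterminacy in generative models: Characterization and strong identifiability. In *AISTATS*, 2023.

Xu, D., Yao, D., Lachapelle, S., Taslakian, P., von Kügelgen, J., Locatello, F., and Magliacane, S. A sparsity principle for partially observable causal representation learning. In *ICML*, 2024.

Zheng, Y., Ng, I., and Zhang, K. On the identifiability of nonlinear ICA: Sparsity and beyond. In *NeurIPS*, 2022.

Zhou, J. and Klindt, D. Complete or sparse: A tale of two identifiabilities. arXiv:2610.20851, 2026.

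---

# Supplementary Material

## A. Proof of Proposition 1

Density of the lines and (G1) hold almost surely for Gaussian atoms.

For (G2), take distinct $S_1,S_2,S_3$ of size $r-1$ with $|S_1\cap S_2\cap S_3|<r-2$. The three normal vectors are polynomials in the atoms, so it suffices to find one configuration in which they are independent. For $i=1,2,3$, set coordinate $i$ of $w_k$ to zero when $k\in S_i$. Choose all other coordinates generically.

Delete the first row of the matrix $(w_k)_{k\in S_1}$. The resulting determinant contains a nonzero monomial provided there are distinct indices $k\in S_1\setminus S_2$ and $l\in S_1\setminus S_3$. These exist, because both sets are nonempty and their union has at least two elements. So $E_{S_1}$ is the first coordinate hyperplane. By symmetry, the three normals are the first three coordinate vectors.

Finally, let $|S|=s<r$ and $g_k\le M$. Then $\sup\rho_S\le M^sp_S/V_S$, where $V_S$ is the $s$-dimensional volume spanned by the atoms in $S$. This volume is a product of independent chi variables with $r,\dots,r-s+1\ge2$ degrees of freedom, so $\mathbb E V_S^{-1}<\infty$. Since $\sum_Sp_S=1$, the sum $\sum_{|S|=s}\sup\rho_S$ is almost surely finite. ∎

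## B. Maps Between Sparse Laws

In this section both dictionaries are in general position in $\mathbb R^r$ and have more than $r$ atoms. The map $T:U\to U'$ is a locally bi-Lipschitz homeomorphism between open subsets of $\mathbb R^r$. Flats and orthants in the target belong to the second dictionary. We use the following property.

**(F$_j$)** Every point of $U$ on a $j$-flat has a neighborhood in that flat which $T$ maps into finitely many $j$-flats. The same holds for $T^{-1}$.

Flats are closed, so by shrinking the neighborhood we may assume that these finitely many flats pass through the image of the point.

**Lemma 1.** *Let $\mu,\mu'$ be sparse laws of level $s$ with $\mu(U)=1$ and $T_\#\mu=\mu'$. Then $T_\#\mu_j=\mu'_j$ for every $j$, and (F$_s$) holds.*

*Proof.* Fix $j<r$. The union of the target $j$-flats and the images of the source $j$-flats is $\mathcal H^{j+1}$-null. Restricting $T_\#\mu=\mu'$ to this union gives $\sum_{i\le j}T_\#\mu_i=\sum_{i\le j}\mu'_i$. The first claim follows.

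Let $Q\subset U$ be a small closed ball in an $s$-flat $E_S$, on which $T$ is $\Lambda$-bi-Lipschitz and $\rho_S\ge m>0$. Put $\eta=m\Lambda^{-s}/2$. Let $N$ consist of the points of $Q$ whose images avoid the finitely many target flats with $\sup\rho'_{S'}>\eta$. Distinct $s$-flats overlap in $\mathcal H^s$-null sets, so

$$
2\eta\,\mathcal H^s(TN)\le\mu_s(N)=\mu'_s(TN)\le\eta\,\mathcal H^s(TN)<\infty .
$$

Hence $\mathcal H^s(N)=0$. As $N$ is relatively open in $Q$, it is empty. The argument for $T^{-1}$ is the same. ∎

**Lemma 2 (No Bending).** *Assume (F$_j$), where $1\le j<r$. For every open convex $G\subset U$ and every $j$-orthant $O$, the set $T(G\cap O)$ lies in a single $j$-orthant. Moreover, (F$_{j-1}$) holds.*

*Proof.* Let $O\subset E_S$. Call $p\in O$ *ordinary* if it lies on no other $j$-flat, or if $j=r-1$ and it lies on exactly one other.

*Step 1: the ordinary points of $G\cap O$ form a dense connected subset.* Suppose $j\le r-2$, and let $E_R$ be another $j$-flat. If $|R\cup S|\le r$, then $E_R\cap E_S=E_{R\cap S}$, which misses $O$. Otherwise the intersection has dimension $2j-r\le j-2$. If $j=r-1$, then by (G2) the intersection of $E_S$ with two other hyperplanes either misses $O$ or has dimension $j-2$.

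In both cases the ordinary points are obtained from $O$ by removing countably many subspaces of codimension at least two in $E_S$. They are therefore dense. Any two ordinary points of $G\cap O$ are joined to almost every third point by segments that avoid these subspaces.

*Step 2: if $p\in U$ is ordinary, then $T(p)$ lies on at most two $j$-flats, and a neighborhood of $p$ in $E_S$ is mapped into one of them.* By (F$_j$), the point $T(p)$ lies on at least one $j$-flat.

First suppose $p$ lies only on $E_S$. Let $E'$ be any $j$-flat through $T(p)$. By (F$_j$), the map $T^{-1}$ sends a neighborhood of $T(p)$ in $E'$ into $E_S$. By invariance of domain, the image is a neighborhood of $p$ in $E_S$. Thus $T$ maps a neighborhood of $p$ in $E_S$ into $E'$. Two distinct $j$-flats cannot both have this property, since they meet in lower dimension. So $E'$ is unique.

Now suppose $j=r-1$ and $p$ lies on exactly two hyperplanes, $H_1=E_S$ and $H_2$. The previous paragraph, applied to $T^{-1}$, shows that $T(p)$ lies on at least two hyperplanes. Take any finite family of hyperplanes through $T(p)$, and call the components of its complement *chambers*. By (F$_j$), the preimage of the family meets a small ball $\mathbb B$ around $p$ only inside $H_1\cup H_2$. Each of the four open quadrants of $\mathbb B\setminus(H_1\cup H_2)$ is therefore mapped into one chamber.

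The quadrants are dense in $\mathbb B$, and $T(\mathbb B)$ is a neighborhood of $T(p)$, so every chamber is reached. Three distinct hyperplanes through a point have at least six chambers. Hence exactly two hyperplanes pass through $T(p)$, and quadrants correspond bijectively to their four chambers.

By continuity and the same density, a point of $\mathbb B$ is in the closure of a quadrant exactly when its image is in the closure of the corresponding chamber. The two halves of $(H_1\setminus H_2)\cap\mathbb B$ border complementary pairs of quadrants. Their images therefore lie in half-hyperplanes bordering complementary pairs of chambers. Such half-hyperplanes are the two halves of one hyperplane. This proves Step 2.

*Step 3: one orthant.* Every $(j-1)$-flat lies in at least three $j$-flats, because there are more than $r$ atoms. So the image of an ordinary point lies on no $(j-1)$-flat. By Step 2, a neighborhood of that point in $O$ is mapped into a unique $j$-orthant $O'$.

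This orthant is locally constant on the ordinary points of $G\cap O$, hence constant by Step 1. By density, $T(G\cap O)\subset\overline{O'}$. By invariance of domain, $T(G\cap O)$ is open in the span of $O'$, so it lies in $O'$.

*Step 4: descent.* Let $q\in G$ be on the relative boundary of $O$. Then $T(q)\in\overline{O'}$. Suppose $T(q)\in O'$. Step 3 for $T^{-1}$ puts $q$, together with all nearby points of $O$, in a single $j$-orthant. That orthant must be $O$, which contradicts $q\notin O$.

So $T(q)$ is on the relative boundary of $O'$, which lies in finitely many $(j-1)$-flats. Every $(j-1)$-flat is covered by the boundaries of finitely many $j$-orthants. The same reasoning applies to $T^{-1}$, and (F$_{j-1}$) follows. ∎

**Lemma 3 (Projective Rigidity).** *Assume $0\in U$ and (F$_s$) for some $2\le s<r$. Let $\Omega=\{u:[0,u]\subset U\}$.*

*(a) We have $T(0)=0$. After relabeling the target atoms and changing their signs, $T$ maps $\Omega\cap O$ into the orthant with the same indices and signs as $O$, for every orthant $O$ of dimension at most $s$.*

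*(b) If the source dictionary has dense lines, then $T(u)=\lambda(u)Au$ on $\Omega\setminus\{0\}$, with $A$ invertible and $\lambda$ continuous and positive.*

*Proof.* (a) Lemma 2 gives (F$_j$) for all $j\le s$, and (F$_0$) says that $T(0)=0$. The set $\Omega$ is open, and each segment $[0,u]\subset U$ has a convex neighborhood in $U$. These neighborhoods overlap near $0$, so $T(\Omega\cap O)$ lies in a single orthant $O^*$.

The same construction for $T^{-1}$ inverts $O\mapsto O^*$. This map is thus a bijection in each dimension. By continuity, it and its inverse preserve the relation of lying in the closure of another orthant.

The 1-orthants are the rays through $\pm w_k$. Two distinct rays are opposite exactly when they bound no common 2-orthant. So opposite rays go to opposite rays, and we may relabel and change signs so that the ray through $\pm w_k$ goes to the ray through $\pm w'_k$. By (G1), the closure of an orthant contains no such rays other than its generators. This proves (a).

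(b) For a unit vector $\theta$ and $t>0$ with $t\theta\in\Omega$, set $h(\theta)=T(t\theta)/|T(t\theta)|$. For atom directions, (a) shows that this is independent of $t$ and that $h(-\theta)=-h(\theta)$. By density and continuity, both statements hold for all $\theta$.

The continuous map $h$ is onto the sphere, because $T(\Omega)$ is a neighborhood of $0$. It is injective, because two segments from $0$ mapped into the same ray would have overlapping images.

If $\theta_1,\theta_2$ are directions of distinct atoms and $\theta_3$ is in their span, then $h(\theta_1),h(\theta_2),h(\theta_3)$ are linearly dependent by (a). Passing to limits shows that $h$ preserves every linearly dependent triple. So $h$ induces a continuous bijection of real projective space that maps lines into lines. It maps them onto lines, because a circle does not embed in a proper subset of a circle.

The fundamental theorem of projective geometry states that such a bijection, in projective dimension at least two over $\mathbb R$, is induced by an invertible matrix $A$ (Artin, 1957, Chapter II). Hence $h(\theta)=\pm A\theta/|A\theta|$. The sign is constant on the connected sphere, and we absorb it into $A$. ∎

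## C. Proofs for Section 3

### C.1. Removing the Noise

Suppose two models give the same law of $x$, and $y^\top\Sigma y>y^\top\Sigma'y$ for some $y$. Comparing characteristic functions shows that $y^\top f'(u')$ is distributed as $y^\top f(u)$ plus an independent nondegenerate Gaussian. This is impossible, because $u'=0$ with positive probability. By symmetry $\Sigma=\Sigma'$. Cancelling the Gaussian factor gives $f_\#\mu=f'_\#\mu'$.

For Poisson outputs, $\mathbb E\prod_i(1-t_i)^{x_i}=\mathbb E e^{-t^\top f(u)}$ on $(0,1)^D$. This Laplace transform determines $f_\#\mu$.

### C.2. Proof of Theorem 1

*Setting up $T$.* Both latent laws have full support. So the ranges of $f$ and $f'$ have the same closure, namely the support of $f_\#\mu$. Each range is locally compact and hence open in this closure. Their intersection is therefore open in both and has full measure. It contains the unique point mass $f(0)=f'(0)$.

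Thus $T=f'^{-1}\circ f$ is a locally bi-Lipschitz homeomorphism between open sets $U\ni0$ and $U'$ of full measure, and $T_\#\mu=\mu'$. Invariance of domain gives $r'=r$.

Apply Lemmas 1 and 3 with $s=2$. The atoms correspond bijectively, and $w'_k$ is a multiple of $Aw_k$. After transforming the second model as in (2), we may assume

$$
w'_k=w_k,\qquad T(u)=\lambda(u)u\quad\text{on }\Omega\setminus\{0\}.
$$

*The factor $\lambda$ is constant.* Fix $k\ne1$ and $0<\alpha<\beta$ with $\beta w_k\in\Omega$. Write $T(tw_k)=\tau(t)w_k$, where $\tau$ is increasing. The identity $T_\#\mu_1=\mu'_1$ gives

$$
p_{\{k\}}\int_\alpha^\beta g_k(t)\,dt=p'_{\{k\}}\int_{\tau(\alpha)}^{\tau(\beta)}g'_k(t)\,dt. \tag{3}
$$

In particular, $\tau$ is continuously differentiable with positive derivative.

For small $\varepsilon$, the sector

$$
P_\varepsilon=\{t(w_k+yw_1):\alpha\le t\le\beta,\ 0<y<\varepsilon\}
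$$

lies in $\Omega$, and

$$
\mu_2(P_\varepsilon)=p_{\{1,k\}}\int_0^\varepsilon\!\!\int_\alpha^\beta t\,g_k(t)\,g_1(ty)\,dt\,dy .
$$

The map $T$ preserves the coordinate $y$. It sends the limits $\alpha,\beta$ to functions of $y$ that tend to $\tau(\alpha),\tau(\beta)$ as $y\to0$. Divide $\mu_2(P_\varepsilon)=\mu'_2(TP_\varepsilon)$ by $\varepsilon$ and let $\varepsilon\to0$:

$$
p_{\{1,k\}}\,g_1(0)\int_\alpha^\beta t\,g_k(t)\,dt=p'_{\{1,k\}}\,g'_1(0)\int_{\tau(\alpha)}^{\tau(\beta)}t\,g'_k(t)\,dt. \tag{4}
$$

Differentiate (3) and (4) in $\beta$ and take the ratio. Since $p_{\{1,k\}}=o_1p_{\{k\}}$, we obtain

$$
\tau(\beta)=c\beta,\qquad c=\frac{o_1g_1(0)}{o'_1g'_1(0)} .
$$

The constant does not depend on $k$, and the same argument applies on the negative ray. The lines with $k\ne1$ are still dense, so $T(u)=cu$ on $\Omega$.

*Extension to $\mathbb R^r$.* We have $f(u)=f'(cu)$ on $\Omega$, and by continuity on $\overline\Omega$. Hence $\overline\Omega\subset U$. As $\overline\Omega$ is star-shaped about $0$, it is contained in $\Omega$. So $\Omega$ is open and closed, and equals $\mathbb R^r$.

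It follows that $u'\overset d=cu$. Comparing the masses of the origin and of each punctured line gives $p'_\emptyset=p_\emptyset$ and $o'_k=o_k$. Comparing the laws on each line gives $z'_k\overset d=cz_k$. This is (2). ∎

### C.3. The Remaining Statements

*Proof of Corollary 1.* We follow Doob (1949). By Theorem 1, $\psi$ is constant on the fibers of the map from parameters to observation laws. By Lusin's separation theorem, it is a Borel function of the observation law. That law is almost surely the limit of the empirical measures. So under the joint law of parameter and data, $\psi$ is almost surely a measurable function of the data sequence. Martingale convergence for $\psi$ and $\psi^2$ shows that the posterior mean tends to $\psi$ and the posterior variance tends to zero. ∎

*Proof of Theorem 2.* The map $T=f'^{-1}\circ f$ is a homeomorphism from $\mathbb R^r$ onto $\mathbb R^{r'}$, so $r'=r$. Apply Lemmas 1 and 3 with $U=\Omega=\mathbb R^r$. ∎

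*Proof of Proposition 2.* Oxtoby & Ulam (1941, Theorem 2) prove the following. If a Borel probability measure on the unit cube has no point masses, is positive on nonempty open sets and vanishes on the boundary, then a homeomorphism of the cube carries it to Lebesgue measure.

Identify $\mathbb R^r$ with the open cube. Apply this result to the normalized restrictions of $\mu$ and $\mu'$ to $\mathbb R^r\setminus\{0\}$. Both laws become $(1-p_\emptyset)$ times Lebesgue measure plus a mass $p_\emptyset$ at an interior point. A compactly supported volume-preserving flow moves one of these points to the other. ∎

## D. Proofs for Section 4

### D.1. Proof of Theorem 3

Remove the noise as in C.1. Then $T=f'^{-1}\circ f$ is a global homeomorphism, so $r'=r$. Apply Lemmas 1 and 3(a) with $s=r-1$. After relabeling and sign changes, $T$ maps every orthant and flat onto the one with the same labels. The parts $\mu_0$ and $\mu_1$ give $\pi'_k=\pi_k$. On each line, $T$ is an increasing map that preserves the standard Gaussian coordinate. Hence $T(tw_k)=tw'_k$.

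Let $|J|=r+1$. By (G1), there are relations $\sum_{k\in J}\gamma_kw_k=0$ and $\sum_{k\in J}\gamma'_kw'_k=0$, unique up to scale and with no zero coefficient. For distinct $k,l\in J$,

$$
E_{\{k,l\}}\cap E_{J\setminus\{k,l\}}=\mathbb R(\gamma_kw_k+\gamma_lw_l).
$$

In coefficient coordinates, $T$ restricts on $E_{\{k,l\}}$ to a homeomorphism of $\mathbb R^2$. It preserves each half-axis, each quadrant and the standard Gaussian measure. It also maps the line through $(\gamma_k,\gamma_l)$ to the line through $(\gamma'_k,\gamma'_l)$.

The acute sector between the positive first axis and the first line is therefore mapped onto the corresponding sector for the second line, in the same quadrant. The Gaussian mass of a sector is its angle divided by $2\pi$. Hence $\gamma_l/\gamma_k=\gamma'_l/\gamma'_k$, and the two relations are proportional.

Define $A$ by $Aw_i=w'_i$ for $i\le r$. The relation on $J=\{1,\dots,r,k\}$ gives $Aw_k=w'_k$ for every $k$. So $\mu'=A_\#\mu$, and the claims about $A^{-1}T$ follow. ∎

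### D.2. Upper Bound in Theorem 4

Let $K$ be finite. For $u\ne0$, let $Z(u)$ be the intersection of all open half-spaces that contain $u$ and are bounded by hyperplanes of the dictionary. This is an open convex cone that omits $0$. Let $\omega(u)\le2$ be the diameter of its intersection with the unit sphere.

**Lemma 4.** *Let $T_0$ be a $\Lambda$-Lipschitz homeomorphism of $\mathbb R^r$ that preserves $\mu$ and each of these half-spaces. Then $|T_0(u)-u|\le(\Lambda+1)\,\omega(u)\,|u|$.*

*Proof.* Write $Z_<,Z_=,Z_>$ for the parts of $Z(u)$ on which the norm is less than, equal to, or greater than $|u|$. We claim that some $y\in Z_=$ has $T_0(y)\in Z_=$.

If not, the connected set $T_0(Z_=)$ lies in $Z_>$ or in $Z_<$. In the first case, $T_0^{-1}(Z_<\cup Z_=)$ is connected, misses $Z_=$, and contains points near $0$. So it lies in $Z_<$. The open set $T_0(Z_<)$ then contains $Z_<\cup Z_=$, and hence also a nonempty open subset of $Z_>$. Since $\mu$ has full support, this contradicts $\mu(T_0Z_<)=\mu(Z_<)$. The second case is symmetric, using points near infinity.

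The points $u$, $y$ and $T_0(y)$ all lie in $Z_=$, which has diameter $\omega(u)|u|$. The result follows from $|T_0(u)-u|\le\Lambda|u-y|+|T_0(y)-u|$. ∎

**Lemma 5.** *For fixed $u\ne0$ and a dictionary of $n$ independent standard Gaussian atoms, $\mathbb E\,\omega(u)\le C_r\,n^{-(r-1)}$.*

*Proof.* Put $d=r-1$. Constants depend only on $r$, and we may assume $n$ is large. Rotate $u$ onto the last positive axis. The line of each atom meets the affine chart with last coordinate 1 at a point $y\in\mathbb R^d$. These points are i.i.d. with a Cauchy density, which is bounded and is bounded below on compact sets.

Fix a $1/4$-net of the unit sphere of $\mathbb R^d$, and let $0<t\le1$. For $\xi$ in the net, call $\{y:\nu\cdot y=h\}$ a *$\xi$-cut* if $|\nu|=1$, $|\nu-\xi|\le1/4$ and $0<h<t/2$.

Suppose the dictionary's hyperplanes provide a cut for every $\xi$. Any $y$ with $|y|\ge t$ has $\nu\cdot y\ge|y|/2>h$ for one of these cuts. So the section of $Z(u)$ by the chart lies in $\{|y|<t\}$. The cone $Z(u)$ then has no point with nonpositive last coordinate, since the segment from $u$ to such a point would make the section unbounded. Therefore $\omega(u)\le2t$.

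We now bound the probability that there is no $\xi$-cut. Write $y=\bar y+s\xi$ with $\bar y\in\xi^\perp$. Fix the vertices $a_1,\dots,a_d$ of a regular simplex centered at $0$ in $\xi^\perp$, and a small constant $\kappa>0$. Call $(y_1,\dots,y_d)$ *good* if

- $|\bar y_i-a_i|\le\kappa$ and $|s_i|\le\kappa$ for all $i$, and
- the affine function $\ell$ on $\xi^\perp$ with $\ell(\bar y_i)=s_i$ satisfies $0<\ell(0)<t/2$.

For small $\kappa$, a good tuple spans a $\xi$-cut. Also $\ell(0)=\sum_i\beta_is_i$, where the barycentric weights $\beta_i\in[1/(2d),1]$ depend only on the $\bar y_i$.

Integrating over one $s_i$ shows that, given all points but one, the tuple is good with probability at most $Ct$. Restricting to $|s_i|\le\kappa/(4d)$ for $i<d$ and integrating over $s_d$ shows that it is good with probability $p\ge ct$.

Take $d$ disjoint groups of $m$ atoms, and let $X$ count the good tuples whose $i$th point comes from group $i$. At most $dm^{2d-1}$ ordered pairs of tuples overlap. Hence $\operatorname{Var}X\le m^dp+dm^{2d-1}p\,Ct$. Chebyshev's inequality gives

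$$
\Pr(X=0)\le C\Big(\frac1{m^dt}+\frac1m\Big).
$$

Use $r$ independent batches of such groups, with $m=\lfloor n/(rd)\rfloor$, and take a union bound over the net:

$$
\Pr(\omega(u)>2t)\le C\big((n^dt)^{-r}+n^{-r}\big).
$$

Integrate this bound over $n^{-d}\le t\le1$, and use the trivial bound for smaller $t$. ∎

Now take a second model as in the definition of $\Delta_L$, with $T$ and $A$ as in Theorem 3. Since $T(0)=0$ and $T(w_k)=Aw_k$, we have $L^{-1}\le|A\theta|\le L$ for every atom direction $\theta$.

With probability tending to one, these directions form a $1/(4L^2)$-net of the sphere. On that event $\|A\|\le2L$, and then $\|A^{-1}\|\le2L$. The map $T_0=A^{-1}T$ is thus $2L^2$-Lipschitz. It preserves each hyperplane and fixes an atom outside it, so it preserves both sides. Lemma 4 gives

$$
\Delta_L\le(2L^2+1)\,\mathbb E_\mu\big[\omega(u)|u|\big].
$$

Average the right side over the prior. Condition on the active set $S$ and on $(w_k,z_k)_{k\in S}$. The other atoms are still independent Gaussians, and adding hyperplanes only shrinks $Z(u)$. By Lemma 5,

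$$
\mathbb E\big[\omega(u)|u|\big]\le CK^{-(r-1)}\,\mathbb E|u|+2\,\mathbb E\big[|u|\,\mathbf 1_{\{|S|>K/2\}}\big].
$$

Here $\mathbb E[\,|u|\mid S]\le\sqrt{r|S|}$. The size $|S|$ is binomial with mean at most $2a/b$, so all its moments are bounded uniformly in $K$. The right side is therefore $O(K^{-(r-1)})$. Markov's inequality completes the upper bound. ∎

### D.3. Lower Bound in Theorem 4

We use a measure-preserving flow, a standard source of non-identifiability (see Buchholz et al., 2022). The task is to control it uniformly in $K$.

For finite $K$, the part $\mu_r$ has density $\rho=\sum_{|S|\ge r}p_S\varphi_S$. Here $\varphi_S$ is the centered Gaussian density with covariance $\Gamma_S=\sum_{k\in S}w_kw_k^\top$.

**Lemma 6.** *Suppose $K<\infty$, (G1) holds, and $\rho\ge\rho_0>0$ on $\{|u|\le4\}$. Then there is a smooth $L$-bi-Lipschitz diffeomorphism $\Phi$ that preserves $\mu$ and satisfies $e(\Phi)\ge cK^{-(r-1)}$, where $c=c(r,L,\rho_0)>0$.*

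*Proof.* Let $\delta=c_0K^{-(r-1)}$, with $c_0=c_0(r)$ small. There are at most $K^{r-1}$ hyperplanes. So the points within $4\delta$ of a hyperplane occupy at most a quarter of the shell $\{2\le|u|\le3\}$. Since $\int\rho\le1$, the points with $\rho(u/2)>M$ also occupy at most a quarter, for a large constant $M=M(r)$.

Choose a maximal $2\delta$-separated set $u_1,\dots,u_m$ among the remaining points of the shell. Then $m\ge c\delta^{-r}$. The open balls $\mathbb B_i$ of radius $\delta$ around these points are disjoint and meet no flat.

We bound $\nabla\rho$ on these balls. Put $q_S(u)=u^\top\Gamma_S^{-1}u$. Applying the Cauchy–Binet formula to $\det(\Gamma_S+uu^\top)$ gives

$$
q_S(u)=\frac1{\det\Gamma_S}\sum_{R\subset S,\ |R|=r-1}\det\big((w_k)_{k\in R},u\big)^2 .
$$

Each term is a constant times the squared distance from $u$ to a hyperplane. On $\mathbb B_i$ that distance is at least $3\delta$, and at least three quarters of its value at $u_i$. Hence $|\nabla q_S|\le2q_S/(3\delta)$ and $q_S\ge q_S(u_i)/2$ there. Since $qe^{-q/2}\le3e^{-q/4}$,

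$$
|\nabla\varphi_S(u)|\le\frac{\varphi_S(0)}{3\delta}\,q_S(u)e^{-q_S(u)/2}\le\frac{\varphi_S(0)}{\delta}e^{-q_S(u_i)/8}=\frac{\varphi_S(u_i/2)}\delta .
$$

Summing with weights $p_S$ gives $|\nabla\rho|\le M/\delta$ on every $\mathbb B_i$.

Fix a nonzero smooth divergence-free vector field $V$ with compact support in the open unit ball, and set

$$
Y(u)=\frac{\delta}{\rho(u)}\sum_{i=1}^mV\Big(\frac{u-u_i}\delta\Big).
$$

Then $\operatorname{div}(\rho Y)=0$, and $Y$ vanishes on all flats. So its flow $\Phi_t$ preserves $\mu$. The bounds above give

$$
|Y|\le C\delta,\qquad\|DY\|\le C,\qquad\int|Y|\,d\mu=m\delta^{r+1}\|V\|_{L^1}\ge c\delta .
$$

Thus $\Phi_t$ is $e^{Ct}$-bi-Lipschitz, and $|\Phi_t(u)-u-tY(u)|\le Ct^2\delta$. For a small fixed $t>0$, the map $\Phi=\Phi_t$ is $L$-bi-Lipschitz and satisfies $\mathbb E_\mu|\Phi(u)-u|\ge c_1\delta$.

It remains to account for the matrix $B$ in $e(\Phi)$. The map $\Phi$ is the identity on the unit ball and outside the ball of radius 4. Integrating over these two balls gives, respectively,

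$$
\mathbb E_\mu|B\Phi(u)-u|\ge c_2\|B-I\|,\qquad\mathbb E_\mu|B\Phi(u)-u|\ge c_1\delta-4\|B-I\| .
$$

Together they imply $e(\Phi)\ge c\delta$. ∎

The decoder $f'=f\circ\Phi^{-1}$ gives the same law of $x$, so $\Delta_L\ge e(\Phi)$. It remains to choose $\rho_0$ independently of $K$. Let $S$ index the $r$ largest weights, and let $\pi_{(r)}$ be the smallest of them. Then $\rho\ge p_\emptyset\,\pi_{(r)}^r\,\varphi_S$. Each factor is bounded below in probability, uniformly for large $K$:

- For fixed $\varepsilon$, the number of weights above $\varepsilon$ converges in law to a Poisson variable with mean $a\int_\varepsilon^1\pi^{-1}(1-\pi)^{b-1}d\pi$. This mean diverges as $\varepsilon\to0$, which controls $\pi_{(r)}$.
- With $\Psi$ the digamma function and $b_K=b(K-1)/K$, the mean $\mathbb E[-\log p_\emptyset]=K(\Psi(b_K+a/K)-\Psi(b_K))$ is bounded.
- The atoms in $S$ form a standard Gaussian $r\times r$ matrix. So $\min_{|u|\le4}\varphi_S(u)$ is positive, with a law that does not depend on $K$.

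This proves Theorem 4. ∎

### D.4. Proof of Corollary 2

Call an atom *heavy* if $\pi_k>n^{-3}$. By the strong law for Poisson processes, the number $K_n$ of heavy atoms almost surely tends to infinity and is $O(\log n)$. The total weight $\varepsilon_n$ of the other atoms has mean $O(n^{-3})$. Hence $\sum_nn\varepsilon_n<\infty$ and $n\varepsilon_n\to0$ almost surely.

Let $\mu^{(n)}$ be the latent law built from the heavy atoms alone. The term given by the $r$ heaviest atoms bounds its density below on $\{|u|\le4\}$, uniformly for large $n$. Lemma 6 gives a map $\Phi_n$ that preserves $\mu^{(n)}$. Since $\mu\ge(1-\varepsilon_n)\mu^{(n)}$, we also have $e(\Phi_n)\ge c(\log n)^{-(r-1)}$ under $\mu$.

Set $f_n=f\circ\Phi_n^{-1}$. Conditionally on only heavy atoms being active, $f$ and $f_n$ give the same law of $x$. The total variation distance for $n$ observations is therefore at most $n\varepsilon_n$, which tends to zero. ∎
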